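# Tight Worst-Case Violation Bounds for Multi-Agent Task Assignment When Any Single Task Is Safe

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much overload is unavoidable when a planner learns to assign recurring tasks to a team. In the model of Wei, Srivastava and Gupta, $N$ tasks are assigned to $M$ agents over $T$ rounds. Rewards, completion times and resource consumptions are independent with unknown distributions, and an overloaded team earns nothing. Suppose that every agent can carry any single task, that $M\le N$, that a bound $\bar L$ on the size of feasible assignments is known, and that $T$ exceeds a polynomial burn-in. We give an algorithm with $O(\ln T)$ regret on each fixed instance whose violation penalty, on all instances, is at most a constant times

$$\sqrt{\frac{\bar L\,T\,(M+\ln T)}{\ln^3(e+M/\ln T)}}.$$

For given $\bar L$, this does not depend on $N$. The bound is tight, including its logarithms. We prove this for teams with $N=\bar L=KM$, $K\ge2$, capacities $K/2$, unit completion times and large $T\ge N^7$. The lower bound covers every algorithm whose regret is at most $T^{3/4}$ when the resource constraints are vacuous. If single tasks can be unsafe, the same regret guarantee forces a penalty that grows with $N$.

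## I. Introduction

A planner who assigns tasks to a team must respect each member's capacity. When resource consumption is unknown, the planner cannot be sure of doing so. Wei, Srivastava and Gupta [1] formulate this as a bandit problem with two performance measures. The regret counts lost reward, and the violation penalty adds up the excess load over all agents and rounds. They bound both by $O(\ln T)$. Their violation bound deteriorates as infeasible assignments approach the capacities, which leaves open the smallest penalty that can be guaranteed on all instances.

The difficulty comes from assignments that fill an agent almost exactly. If such an assignment is feasible, avoiding it causes linear regret. If it is slightly infeasible, using it causes overload until the error is noticed. There may be many such assignments, and each involves many agents.

Several lines of work bear on this question. Ito et al. [2] treat unknown completion times under a known constraint, building on combinatorial semi-bandits [3]. For unknown per-round constraints, Chen, Gangrade and Saligrama [4] study rules that are optimistic about both reward and safety. They bound the summed violations by $O(\sqrt{kT\ln T})$ for $k$ arms, and [5] treats linear constraints. Applied to task–agent pairs, the underlying sum of confidence widths gives order $\sqrt{NM\bar LT\ln T}$. An asymptotic lower bound on the violation, adapted from [6], is stated in [1]. Remark 3 shows that it need not hold when single tasks are safe.

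Deciding whether some agent is overloaded amounts to testing whether a mean vector lies in an orthant. Juditsky and Nemirovski [7] and Blanchard, Carpentier and Gutzeit [8] derive lower bounds for such tests by moment matching. The factor $\ln^{-3/2}M$ already appears in the Gaussian lower bound of [8]. Unbiased estimation of polynomials is a standard tool for related problems [9], [10]. Aggarwal [11] uses Chebyshev moment matching for lower bounds in online learning with noisy constraint values. Our testing arguments adapt these ideas to bounded noise and small error probabilities.

Our main contribution is the order of the optimal worst-case violation penalty. Let

$$\Phi(M,\kappa)=\frac{M+\kappa}{\ln^3(e+M/\kappa)}. \tag{1}$$

Assume that single tasks are safe, that $M\le N$, that $\bar L$ is known and that the horizon is long enough (Assumption 1). Our algorithm then has penalty $O(\sqrt{\bar LT\,\Phi(M,\ln T)})$ and regret bounds of the same form as those in [1]. On the family of teams in Corollary 1, no algorithm with regret at most $T^{3/4}$ on unconstrained instances does better. Compared with the confidence-width bound, we remove a factor of at least order $\sqrt N$. On the teams of Section V, the algorithm of [1] exceeds the optimum by a factor $\Omega(\sqrt{M\bar L})$.

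Three issues have to be resolved. First, an optimistic learner moves among many assignments and may never stay long enough to notice a small overload. We therefore prolong its phases by heavy-tailed random amounts, which multiplies their expected length by at most five. Random replays at several time scales are familiar from non-stationary bandits [12], [13]. Second, the planner should detect that the team is overloaded before it can tell which agent is. A Chebyshev statistic achieves this. Third, an alarm concerns only one assignment. We respond to it by measuring all pairs safely for geometrically growing periods, so that all alarms together cost no more than a constant times the bound for one.

Section II states the model and Section III the algorithm. Section IV gives the results, and Section V compares them with the algorithm of [1]. Proofs are in the appendices.

*Notation:* We write $z^+=\max\{z,0\}$. An assignment $a\in\{0,1\}^{N\times M}$ is identified with its set of task–agent pairs $p=(i,m)$. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless an instance is explicitly fixed. The Chebyshev polynomial of degree $d$ is $P_d$.

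## II. Problem Formulation

We use the model of [1]. Agent $m$ has a known capacity $L_m$. An execution of pair $p$ started in round $t$ lasts $c_p(t)\in\{C_l,\dots,C_u\}$ rounds, where $C_l\ge1$, and yields a reward $r_p(t)\in[0,1]$. It cannot be interrupted, and the task becomes available again on completion. In every round in which $p$ runs, it consumes an amount $f_p(t)\in[0,1]$. All these variables are independent, with time-invariant distributions whose means are $\bar c_p$, $\bar r_p$ and $\bar f_p$.

**Definition 1 (Feasibility).** Let $\mathcal A^0$ be the set of assignments that give each task to at most one agent. For $a\in\mathcal A^0$, let

$$\mu_m(a)=\sum_i\bar f_{im}a_{im}-L_m,\qquad \Delta^L_a=\sum_m\mu_m(a)^+ .$$

The feasible set is $\mathcal A=\{a\in\mathcal A^0:\Delta^L_a=0\}$. The *violation gap* is $\gamma=\min_{a\in\mathcal A^0\setminus\mathcal A}\Delta^L_a$. An instance is *unconstrained* if $\mathcal A=\mathcal A^0$, in which case $\gamma=\infty$.

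Let $a(t)$ be the set of pairs started in round $t$, and let $x(t)\in\mathcal A^0$ be the set of all pairs running in that round. The credited reward and the violation penalty are

$$E_T=\mathbb E\sum_{t=1}^T\mathbb 1[x(t)\in\mathcal A]\sum_{p\in a(t)}r_p(t),\qquad V_T=\mathbb E\sum_{t=1}^T\Delta^L_{x(t)}. \tag{2}$$

### A. Known Distributions

Let $OPT$ be the largest expected reward of a policy that knows the distributions and keeps $x(t)$ feasible. Put $q_p=\bar r_p/\bar c_p$, $q(a)=\sum_{p\in a}q_p$ and $q^*=\max_{a\in\mathcal A}q(a)$.

**Proposition 1 ([1, Prop. 1], [2, Prop. 2.2]).** $OPT\le(T+C_u)q^*$.

### B. Unknown Distributions

As in the algorithm of [1], the planner observes the consumption of each running pair in each round. It observes the reward and duration of each execution on completion. It is not told whether $x(t)$ was feasible.

For $\alpha\ge0$, the regret is $R^\alpha_T=OPT/(1+\alpha)-E_T$. Let $\Delta^\alpha_a=q^*/(1+\alpha)-q(a)$. Let $\underline\Delta^\alpha$ be the smallest positive value of $\Delta^\alpha_a$ over $\mathcal A$, or $\infty$ if there is none.

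**Assumption 1.** We have $L_m\ge1$ for all $m$, $M\le N$, and $T\ge\max\{3,NMC_u^2\ln T\}$. The planner knows $T$, $C_l$, $C_u$ and a number $\bar L\le N$ such that no feasible assignment has more than $\bar L$ pairs.

The condition $L_m\ge1$ makes every single task safe for every agent. It holds in all the examples of [1]. Under Assumption 1, $M\le\bar L$ and $NM\le T$.

## III. Task-Assignment Algorithm

Set

$$\lambda=4\ln T,\quad D=1+\lfloor\log_{64}(1+M/\lambda)\rfloor,\quad \rho=\frac{\sqrt{\bar L(M+\lambda)}}{D^2},\quad B=32\rho\sqrt D .$$

These constants satisfy

$$D^5\le64^{D-1}\le1+M/\lambda,\qquad B^2=\Theta(\bar L\,\Phi(M,\ln T)),\qquad \bar L\lambda\le B^2=O(\bar L^2\lambda). \tag{3}$$

To *run* an assignment $a$ for $n$ rounds, the planner starts, in each of $n$ *working rounds*, every pair of $a$ that is not already running. It then waits for all tasks to finish, which takes at most $C_u$ *clearing rounds*.

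To *calibrate at level $\nu$*, it runs $N$ assignments for $\nu$ rounds each. The $j$th gives task $m+j \pmod N$ to agent $m$, for every $m$. These assignments are feasible and cover all pairs. For $\nu\ge C_u$, a calibration lasts between $\nu$ and $2N\nu$ rounds.

At the start of a phase, let $n_p$ be the number of rounds for which $p$ has run. Let $\hat q_p$ and $\hat f_p$ be its total observed reward and consumption, each divided by $n_p$. Define

$$q_p^{\rm U}=\hat q_p+\frac3{C_l}\sqrt{\frac{C_u\lambda}{n_p}},\qquad f_p^{\rm L}=\Big(\hat f_p-\sqrt{\frac{\lambda}{2n_p}}\Big)^+ .$$

An oracle returns a solution with at least $1/(1+\alpha)$ of the optimal value of

$$\max\Big\{\sum_{p\in a}q_p^{\rm U}:\ a\in\mathcal A^0,\ |a|\le\bar L,\ \sum_if^{\rm L}_{im}a_{im}\le L_m\ \ \forall m\Big\}. \tag{4}$$

This solution is nonempty, since single pairs are admissible and $q^{\rm U}_p>0$. A phase of nominal length $l\le T$ receives a random length $H\le T$ with

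$$\Pr[H\ge n]=\begin{cases}1,&n\le l,\\ l\,n^{-3/4}T^{-1/4},&l<n\le T.\end{cases} \tag{5}$$

> **Algorithm 1: Optimistic assignment with random audits**
>
> 1. Set $\nu=\max\{D^5,C_u\}$ and calibrate at level $\nu$.
> 2. For phases $s=1,2,\dots$, until the horizon is reached:
>    - Obtain $a_s$ from (4).
>    - Set $l_s=\min_{p\in a_s}n_p$ and draw $H_s$ from (5) with $l=l_s$.
>    - Run $a_s$ for $H_s$ rounds, applying the overload test at each checkpoint. End the working rounds early at the first alarm.
>    - After an alarm at checkpoint $\tau$, set $\nu\leftarrow\max\{2\nu,\tau\}$ and calibrate at level $\nu$.

The *checkpoints* are the numbers $D^52^k\le T$ with integer $k\ge0$, counted in working rounds of the current phase. At checkpoint $n$, split the $n$ working rounds into $D$ batches of length $b=n/D\ge D^4$. For each agent holding $K_m\ge1$ tasks in the assignment $a$ being run, and each batch $j$, let

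$$W_{mj}=\frac1{\sqrt{bK_m}}\sum_{t\in\text{batch }j}\Big(\sum_if_{im}(t)a_{im}-L_m\Big),\qquad \bar W_m=\frac1D\sum_jW_{mj}.$$

Let $g(w)=2\Pr[G\le w]-1$ for a standard normal $G$. Write $P_D(y)=2^{D-1}\prod_{j=1}^D(y-z_j)$, where the roots $z_j$ lie in $[-1,1]$. Define

$$Z_m=2^{D-1}\prod_{j=1}^D\big(1+2g(W_{mj})-z_j\big),\qquad S=\sum_{m:K_m\ge1}\sqrt{K_m}\Big(\frac{Z_m}{D^2}+(\bar W_m-1)^+\Big).$$

The *overload test* raises an alarm if $S>12\rho$.

**Remark 1 (Oracle).** When $\bar L=N$, problem (4) is a generalized assignment problem. The oracle's accuracy matters only for the regret. Theorem 1 holds for any choice of nonempty assignments with at most $\bar L$ pairs.

## IV. Theoretical Results

Two lemmas describe the test and the random phase lengths.

**Lemma 1.** Fix $a\in\mathcal A^0$ with $|a|\le\bar L$, and a checkpoint $n$. If $a$ is feasible, an alarm has probability at most $2e^{-\lambda}$. If $\Delta^L_a>B/\sqrt{2n}$, an alarm has probability at least $1-2e^{-\lambda}$.

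**Lemma 2.** Under (5), $\mathbb EH\le5l$. Moreover, $\mathbb E\min\{H,n\}\le5n^{3/4}T^{1/4}\Pr[H\ge n]$ for $1\le n\le T$.

We first bound the violation penalty from above.

**Theorem 1.** Under Assumption 1, on every instance, Algorithm 1 has

$$V_T=O\Big(\sqrt{\bar LT\,\Phi(M,\ln T)}\Big).$$

*Proof sketch.* An assignment that would first be caught at checkpoint $\tau$ overloads the team by at most about $B/\sqrt\tau$ per round. By Lemma 2, its expected overload in one phase is $O(B(\tau T)^{1/4})$ times the probability that it is caught in that phase. We may therefore charge $O(B(\tau T)^{1/4})$ to each alarm. The calibration levels dominate the alarm times, grow geometrically and must fit into the horizon. Hence the charges sum to $O(B\sqrt T)$. Appendix B gives the full proof.

A planner that stays idle has no penalty, so a lower bound must assume something about regret. We assume only that the algorithm performs well when overload is impossible.

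**Theorem 2.** Let $K\ge2$, $N=\bar L=KM$, $L_m=K/2$, $C_l=1$, $T\ge M$ and $1\le\kappa\le T$. Suppose an algorithm has $R^0_T\le e^{-\kappa}MT/64$ on every unconstrained instance with unit completion times. Then on some instance with unit completion times,

$$V_T=\Omega\Big(\sqrt{\bar LT\,\Phi(M,\kappa)}\Big).$$

We next bound the regret of Algorithm 1.

**Theorem 3.** Under Assumption 1, with a $(1+\alpha)$-approximate oracle, Algorithm 1 has

$$R_T^\alpha=O\bigg(\min\Big\{\frac{C_uNM\bar L\ln T}{C_l^2\,\underline\Delta^\alpha},\frac{\sqrt{C_uNM\bar LT\ln T}}{C_l}\Big\}+\frac{C_uNM\bar L\ln T}{C_l}+\frac{N\bar L^3\ln T}{C_l\gamma^2}\bigg).$$

It also has $V_T=O(\ln T)$ on each fixed instance.

This bound has the form of [1, Theorem 2]. Our last term replaces their sum over infeasible assignments, and it is at most $N$ times the largest term of that sum. Together, the three theorems determine the optimal penalty.

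**Corollary 1.** There is an absolute constant $T_0$ with the following property. Let $K\ge2$, $N=\bar L=KM$, $L_m=K/2$, $C_l=C_u=1$ and $T\ge\max\{T_0,N^7\}$. Among algorithms with $R_T^0\le T^{3/4}$ on all unconstrained instances, the smallest worst-case violation penalty is

$$\Theta\Big(\sqrt{\bar LT\,\Phi(M,\ln T)}\Big).$$

Algorithm 1 with an exact oracle attains it.

When $M\le\ln T$, the rate is $\sqrt{\bar LT\ln T}$. When $M$ is large and $T$ is polynomial in $M$, it is $\sqrt{\bar LMT/\ln^3M}$. In the latter regime, the overload per agent and round is smaller, by a factor $\ln^{3/2}M$, than the standard error of that agent's estimated load in the hard instances.

The independence of $N$ relies on single tasks being safe.

**Proposition 2.** Let $M=\bar L=C_u=1$, $L_1=1/2$, $N\ge2$ and $\frac12\sqrt{N/T}\le\gamma\le\frac12$. If an algorithm has $R_T^0\le T/4$ on all instances with violation gap $\gamma$, then $V_T\ge N/(16\gamma)$ on one of them.

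Take $\gamma$ to be a large multiple of $\sqrt{N\ln T/T}$, with $T/(N\ln T)$ large. In this setting, any algorithm obeying the regret bound of Theorem 3 has worst-case penalty $\Omega(\sqrt{NT/\ln T})$.

**Remark 2.** The regret bound must depend on $\gamma$. Every algorithm covered by Theorem 2 loses more than half of $OPT$ on some instance, as shown at the end of Appendix C.

**Remark 3.** Raise the initial calibration level to at least $\ln T\ln\ln T$. Fix an instance and let $T$ be large. By (9) below, every $a_s$ is then feasible with probability at least $1-4T^{-2}$. Hence $V_T\le4\bar L/T$, while the regret is $O(\ln T\ln\ln T)$. So when $L_m\ge1$, the $\Omega(\ln T)$ violation bound stated in [1, Sec. IV] does not hold for all algorithms with subpolynomial regret. It treats assignments as separate arms, whereas single tasks give information about all of them.

## V. Case Study

We compute the penalty of the algorithm of [1], with an exact oracle, on a simple team. Let $M\ge2$, $N=\bar L=2M$, $L_m=1$, $C_l=C_u=1$ and $T\ge2MN\lceil90\ln T\rceil$. Put $\delta=\bar L\sqrt{1.5\ln T/T}$, which is at most one. Each agent owns two tasks. An owned pair has reward $1$ and deterministic consumption $(1+\delta)/2$. Every other pair has reward and consumption $0$.

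That algorithm admits an assignment in round $t$ if each estimated load exceeds its capacity by no more than a confidence radius. The radius is at least $\bar L\sqrt{1.5\ln t/t}\ge\delta$. Thus the assignment of all tasks to their owners is never excluded.

After initialization, which takes at most $T/2$ rounds, owned pairs have reward index $1$ and all others have index at most $\sqrt{1/60}$. The owners' assignment is therefore chosen in every remaining round, and

$$V_T\ge\tfrac12TM\delta\ge\tfrac12M\bar L\sqrt{T\ln T}.$$

This exceeds the guarantee of Theorem 1 by a factor $\Omega(\sqrt{M\bar L})$.

## VI. Conclusion

Under Assumption 1, logarithmic regret is compatible with a worst-case violation penalty that depends only on $\bar L$, $M$ and $T$. On the teams of Corollary 1, this penalty is optimal up to a constant. We have not optimized the constants, and our test relies on independent consumptions. The optimal penalty under correlated consumption, or for a prescribed vector of unequal capacities, remains open.

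## Appendix A: Proof for Lemma 1

We use the standard facts

$$|P_d(y)|\le1\ \ (|y|\le1),\qquad 1+d^2u\le P_d(1+u)\le\cosh(d\sqrt{2u})\ \ (u\ge0). \tag{6}$$

The lower bound follows from convexity and $P_d'(1)=d^2$. The upper bound follows from $P_d(\cosh z)=\cosh(dz)$ and $\cosh z\ge1+z^2/2$.

*Smoothing.* The variable $W_{m1}$ has mean $\theta_m=\mu_m(a)\sqrt{b/K_m}$ and variance $\sigma_m^2\le1/4$. Let $u_m=\mathbb Eg(W_{m1})$.

Replace the $bK_m$ centered summands of $W_{m1}$, one at a time, by independent normal variables of the same variance. Each original or replacement summand has third absolute moment at most $(bK_m)^{-3/2}$, and $|g'''|\le1$. By Taylor's theorem, the expectation of $g$ changes in total by at most $b^{-1/2}\le D^{-2}$. Since $\mathbb Eg(\theta+\sigma G)=g(\theta/\sqrt{1+\sigma^2})$,

$$\Big|u_m-g\Big(\theta_m/\sqrt{1+\sigma_m^2}\Big)\Big|\le D^{-2}. \tag{7}$$

The batches are independent, so $\mathbb EZ_m=P_D(1+2u_m)$. Also $\sum_m\sqrt{K_m}/D^2\le\sqrt{M\bar L}/D^2\le\rho$.

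*Mean for a feasible assignment.* Here every $\theta_m\le0$, so $-1\le u_m\le D^{-2}$. By (6), $\mathbb EZ_m\le\cosh2<4$. Hoeffding's inequality gives $\Pr[\bar W_m-\theta_m\ge y]\le e^{-2Dy^2}$. Hence

$$\mathbb E(\bar W_m-1)^+\le\int_1^\infty e^{-2Dy^2}dy\le\frac{e^{-2D}}{4D}\le D^{-2}.$$

Therefore $\mathbb ES\le5\rho$.

*Mean in general.* By (6), $P_D(1+2u)\ge2D^2u^+-1$ for $|u|\le1$. The function $g$ is increasing and concave on $[0,\infty)$, and $g(2/\sqrt5)>1/2$. So (7) gives $u_m^+\ge\frac12\min\{\theta_m^+,1\}-D^{-2}$. Thus

$$\mathbb EZ_m/D^2\ge\min\{\theta_m^+,1\}-3D^{-2}.$$

Jensen's inequality gives $\mathbb E(\bar W_m-1)^+\ge(\theta_m-1)^+$. Adding and summing over agents,

$$\mathbb ES\ge\sum_m\sqrt{K_m}\,\theta_m^+-3\rho=\sqrt b\,\Delta_a^L-3\rho .$$

If $\Delta_a^L>B/\sqrt{2n}$, then $\sqrt b\,\Delta_a^L>22\rho$, and so $\mathbb ES>19\rho$.

*Deviations.* The $Z_m$ are independent, and $|Z_m|\le8^D/2$. By Hoeffding's inequality and (3), except with probability $e^{-\lambda}$, the part of $S$ involving the $Z_m$ deviates from its mean in a given direction by at most

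$$8^DD^{-2}\sqrt{\bar L\lambda/2}\le6\rho .$$

The other part depends on at most $\bar LDb$ independent samples, each of which changes it by at most $1/(D\sqrt b)$. By McDiarmid's inequality and (3), its corresponding deviation is at most $\sqrt{\bar L\lambda/(2D)}\le\rho$, except with probability $e^{-\lambda}$. Comparing $5\rho+7\rho$ and $19\rho-7\rho$ with the threshold $12\rho$ proves both claims. ∎

## Appendix B: Proof for Lemma 2 and Theorem 1

*Proof of Lemma 2.* We have $\mathbb EH\le l+lT^{-1/4}\sum_{n\le T}n^{-3/4}\le5l$. Hence $\mathbb E\min\{H,n\}\le5\min\{n,l\}$. By (5), $\min\{n,l\}\le n^{3/4}T^{1/4}\Pr[H\ge n]$. ∎

*Conventions.* We consider the phases that start by round $T$. For the analysis only, the last phase and any calibration following it are allowed to finish.

At the start of phase $s$, draw the consumptions of the pairs in $a_s$ for $T$ working rounds in advance. Let $\tau_s$ be the first checkpoint at which these samples raise an alarm, or $\infty$ if there is none. Given the past, $H_s$ is independent of these samples. The phase has $\min\{H_s,\tau_s\}$ working rounds. Call it *alarmed* if $\tau_s\le H_s$, and *quiet* otherwise.

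Call the phase *regular* if, on the samples drawn in advance, neither error in Lemma 1 occurs at any checkpoint. There are at most $T$ phases, each with at most $T$ checkpoints. So all phases are regular with probability at least $1-2T^{-2}$.

In a regular phase with $\tau_s>D^5$, some checkpoint $n\ge\min\{\tau_s,T\}/2$ raises no alarm. Therefore

$$\Delta^L_{a_s}\le B/\sqrt{\min\{\tau_s,T\}}. \tag{8}$$

Let $\tau_{(1)},\dots,\tau_{(J)}$ be the checkpoints at which the alarmed phases stop. The calibration levels are $\nu_0=\max\{D^5,C_u\}$ and $\nu_k=\max\{2\nu_{k-1},\tau_{(k)}\}$.

If $J\ge1$, the calibration at level $\nu_{J-1}$ ends before round $T$, so $\nu_{J-1}\le T$. It follows that $J\le1+\log_2T$, and that $\tau_{(k)}\le2^{-(J-1-k)}T$ for $k<J$. Since also $\tau_{(J)}\le T$,

$$\sum_{k\le J}\tau_{(k)}^{1/4}\le\Big(1+\frac1{1-2^{-1/4}}\Big)T^{1/4}\le8T^{1/4}.$$

*Proof of Theorem 1.* Calibrations cause no overload. Each round of phase $s$ has overload at most $\Delta^L_{a_s}\le\bar L$. Note also that $H_s\ge l_s\ge\nu_0$. The following four groups cover all rounds of all phases.

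1. *Irregular phases.* Their rounds up to $T$ contribute at most $\bar LT\cdot2T^{-2}$ in expectation.

2. *Regular phases with $\tau_s=\infty$.* By (8), their rounds up to $T$ contribute at most $B\sqrt T$.

3. *Clearing rounds of alarmed phases, and working rounds of phases with $\tau_s=D^5$.* The latter phases are alarmed, because $H_s\ge D^5$. These rounds contribute at most $\bar L(C_u+D^5)(1+\log_2T)$.

4. *The remaining rounds of regular phases with $D^5<\tau_s<\infty$.* A quiet phase has at most $C_u\le H_s$ clearing rounds. So such a phase contributes at most $2\Delta^L_{a_s}\min\{H_s,\tau_s\}$. Condition on the past and on the samples drawn in advance. By (8) and Lemma 2, the conditional expectation of this contribution is at most
$$10B(\tau_sT)^{1/4}\Pr[H_s\ge\tau_s\mid\text{past, samples}].$$
Summing over phases gives at most $10BT^{1/4}\,\mathbb E\sum_{k\le J}\tau_{(k)}^{1/4}\le80B\sqrt T$.

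Finally, $D^5=O(\sqrt M)$ and $T\ge\bar LMC_u^2\ln T$. Hence the first and third groups contribute $O(\sqrt{\bar LT\ln T})$, which is $O(B\sqrt T)$ by (3). Thus $V_T=O(B\sqrt T)$, and (3) completes the proof. ∎

## Appendix C: Proof for Theorem 2

*Instances.* Partition the tasks into $M$ blocks of size $K$, one owned by each agent. Fix $\theta\in[-\frac12,\frac12]^M$. A pair $(i,m)$ with $i$ in the block of $m$ has reward $1$ and Bernoulli$(\frac12+\theta_m)$ consumption. All other pairs have reward and consumption $0$. All completion times equal one.

Let $Y$ count the pairs $(m,t)$ for which agent $m$ does not run its whole block in round $t$. If all $\theta_m\le0$, the instance is unconstrained, $OPT=NT$, and $R_T^0\ge\mathbb EY$. By Markov's inequality, the event $F=\{Y>MT/4\}$ then has probability at most $e^{-\kappa}/16$.

*Reduction.* For each agent, draw all $n=KT$ consumption bits of its block in advance. The algorithm's actions are a function of these bits and of its own randomness.

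Draw the $\theta_m$ independently from a prior $\pi_0$ or $\pi_1$. Let $Q_0$ and $Q_1$ be the resulting laws of one agent's bits. Suppose that, for some $\theta^*>0$,

$$\operatorname{supp}\pi_0\subseteq[-\tfrac12,0],\qquad \pi_1(\{\theta^*\})\ge\tfrac12,\qquad M\,\mathrm{KL}(Q_1\|Q_0)\le\kappa/4 .$$

By data processing, $\Pr_1[F]\ln(1/\Pr_0[F])-\ln2\le\kappa/4$. Therefore

$$\Pr\nolimits_1[F]\le\frac{\kappa/4+\ln2}{\kappa+4\ln2}=\frac14 .$$

Under $\pi_1$, at least $M/2$ agents have $\theta_m=\theta^*$ with probability at least $1/2$. So with probability at least $1/4$, these agents run their whole blocks in at least $MT/2-MT/4$ agent-rounds. Each such agent-round has overload $K\theta^*$. Averaging over $\pi_1$, some instance has

$$V_T\ge\bar LT\theta^*/16 .$$

It remains to choose the priors.

*First pair of priors.* Take point masses at $0$ and at $\theta^*=\frac14\sqrt{\kappa/(\bar LT)}$. Each bit contributes at most $4\theta^{*2}$ to the divergence, so the conditions hold. We obtain $V_T\ge\sqrt{\bar LT\kappa}/64$.

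*Second pair of priors.* We use an explicit form of the construction in [7], [8]; see also [11]. Let

$$d=3+\lceil\ln(e+M/\kappa)\rceil,\qquad A=\frac1{2e}\sqrt{d/n}.$$

Then $d\le5\ln(e+M/\kappa)$. Also $A\le1/2$, because $M\le T$.

Put $y_j=\cos(j\pi/d)$ for $0\le j\le d$, and $y^*=1+d^{-2}$. The Lagrange weights

$$w_j=\prod_{k\ne j}\frac{y^*-y_k}{y_j-y_k}$$

satisfy $\sum_jw_j\phi(y_j)=\phi(y^*)$ for every polynomial $\phi$ of degree at most $d$. The sign of $w_j$ is $(-1)^j$, and $w_0\ge1$. Taking $\phi=1$ and $\phi=P_d$, and using (6), gives

$$\sum_jw_j=1,\qquad\sum_j|w_j|=P_d(y^*)\le\cosh\sqrt2<3 .$$

Thus $w=\sum_{j\text{ even}}w_j=1+\sum_{j\text{ odd}}|w_j|$ is at most $2$.

Let one distribution put mass $w_j/w$ at $y_j$ for even $j$. Let a second put mass $1/w$ at $y^*$ and $|w_j|/w$ at $y_j$ for odd $j$. Their first $d$ moments agree. Let $\pi_0$ and $\pi_1$ be their images under $y\mapsto A(y-1)/2$. Both are supported in $[-A,A]$, and $\pi_0$ is supported in $[-A,0]$. Moreover,

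$$\pi_0(\{0\})\ge\tfrac12,\qquad\pi_1(\{\theta^*\})\ge\tfrac12\quad\text{for }\theta^*=A/(2d^2).$$

Encode one agent's bits as $\xi\in\{-1,1\}^n$. Given $\theta_m$, the probability of $\xi$ is

$$2^{-n}\sum_{I\subseteq\{1,\dots,n\}}(2\theta_m)^{|I|}\prod_{k\in I}\xi_k .$$

The atom at zero gives $Q_0(\xi)\ge2^{-n-1}$. The $j$th moments of the priors agree for $j\le d$ and differ by at most $2A^j$ otherwise. Parseval's identity and $j!\ge(j/e)^j$ therefore give

$$\mathrm{KL}(Q_1\|Q_0)\le\sum_\xi\frac{(Q_1(\xi)-Q_0(\xi))^2}{Q_0(\xi)}\le8\sum_{j>d}\frac{(4nA^2)^j}{j!}\le8\sum_{j>d}e^{-j}\le5e^{-d}\le\frac{\kappa}{4M}.$$

The reduction now yields $V_T\ge\sqrt{\bar LMT}/(64e\,d^{3/2})$. The larger of the two lower bounds is $\Omega(\sqrt{\bar LT\,\Phi(M,\kappa)})$. ∎

For Remark 2, consider the instance with every $\theta_m=\theta^*$ from the first pair of priors. Outside $F$, at most $T/4$ rounds are feasible. A feasible round earns at most $OPT/T$. Since $\Pr_1[F]\le1/4$, we get $E_T\le\frac7{16}OPT$.

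## Appendix D: Proof for Theorem 3 and Corollary 1

We keep the conventions of Appendix B. Call a phase *accurate* if, at its start, every pair satisfies

$$|\hat q_p-q_p|\le\frac3{C_l}\sqrt{\frac{C_u\lambda}{n_p}},\qquad|\hat f_p-\bar f_p|\le\sqrt{\frac\lambda{2n_p}} .$$

**Lemma 3.** With probability at least $1-4T^{-2}$, all phases are accurate. In an accurate phase,

$$\Delta^\alpha_{a_s}\le\frac{6\sqrt{C_u\lambda}}{C_l}\sum_{p\in a_s}n_p^{-1/2},\qquad\Delta^L_{a_s}\le\sqrt{2\lambda}\sum_{p\in a_s}n_p^{-1/2}. \tag{9}$$

*Proof.* For a fixed sample count, the bound on $\hat f_p$ fails with probability at most $2e^{-\lambda}$, by Hoeffding's inequality.

For $\hat q_p$, consider the variables $r-q_pc$ from successive executions. They are independent, centered, and bounded in absolute value by $C_u/C_l$. Their variance is at most $1+q_p^2C_u\bar c_p\le2C_u/C_l$. By Bernstein's inequality, except with probability $2e^{-\lambda}$, the first $j$ of them have a sum of absolute value at most

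$$2\sqrt{jC_u\lambda/C_l}+C_u\lambda/C_l .$$

At the start of a phase all executions are complete, so this sum equals $n_p(\hat q_p-q_p)$ with $j\le n_p/C_l$. This gives the required bound when $n_p\ge C_u\lambda$. Otherwise the bound is trivial, since $\hat q_p,q_p\in[0,1/C_l]$. A union bound over $NM\le T$ pairs and $T$ sample counts proves the first claim.

In an accurate phase, every feasible assignment is admissible in (4). Hence $\sum_{p\in a_s}q_p^{\rm U}\ge q^*/(1+\alpha)$, which gives the first inequality in (9). The second follows from the constraints in (4) and $\bar f_p\le f_p^{\rm L}+\sqrt{2\lambda/n_p}$. ∎

The next lemma applies the counting argument of [3], [14] to random phase lengths.

**Lemma 4.** Let $\beta,\epsilon>0$, and let $y_s$ be determined before $H_s$ and the samples of phase $s$ are drawn. Suppose that either $y_s=0$ or $\epsilon\le y_s\le\beta\sum_{p\in a_s}n_p^{-1/2}$. Then

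$$\mathbb E\sum_{s\text{ quiet}}H_sy_s\le70\beta^2NM\bar L/\epsilon .$$

*Proof.* Given the past and $\tau_s$, conditioning on $H_s<\tau_s$ cannot increase the mean of $H_s$. By Lemma 2, the left side is therefore at most $5\,\mathbb E\sum_{s\text{ quiet}}l_sy_s$.

Let $n^*=(2\beta\bar L/\epsilon)^2$. Pairs with $n_p>n^*$ contribute at most $\epsilon/2$ to the upper bound on $y_s$. Hence

$$y_s\le2\beta\sum_{p\in a_s:\,n_p\le n^*}n_p^{-1/2}.$$

A quiet phase increases $n_p$ by at least $l_s$ for each $p\in a_s$. Since $l_s\le n_p$,

$$l_s/\sqrt{n_p}\le(1+\sqrt2)\big(\sqrt{n_p+l_s}-\sqrt{n_p}\big).$$

For each pair, these terms sum to at most $(1+\sqrt2)\sqrt{2n^*}\le3.5\sqrt{n^*}$ over the quiet phases with $n_p\le n^*$. Thus $\sum_{s\text{ quiet}}l_sy_s\le14\beta^2NM\bar L/\epsilon$. ∎

*Proof of Theorem 3.* Let $h_s$ be the number of working rounds of phase $s$ up to round $T$. Let $U=T-\sum_{s:a_s\in\mathcal A}h_s$ count all other rounds.

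Every execution started by round $T$ in a phase with feasible $a_s$ is credited. When it starts, its expected reward is $q_p$ times its expected duration. These executions cover the working rounds, so $E_T\ge\mathbb E\sum_{s:a_s\in\mathcal A}h_sq(a_s)$. By Proposition 1 and $q^*\le\bar L/C_l$,

$$R_T^\alpha\le\mathbb E\sum_{s:a_s\in\mathcal A}h_s(\Delta^\alpha_{a_s})^++\frac{\bar L}{C_l}(C_u+\mathbb EU). \tag{10}$$

Let $\mathcal G$ be the event that all phases are regular and accurate. Its complement has probability at most $6T^{-2}$ and contributes $O(\bar L/C_l)$ to (10).

On $\mathcal G$, phases with feasible $a_s$ are quiet. Apply Lemma 4 with $\beta=6\sqrt{C_u\lambda}/C_l$. Take $y_s=\Delta^\alpha_{a_s}$ if the phase is accurate, $a_s$ is feasible and $\Delta^\alpha_{a_s}\ge\epsilon$, and take $y_s=0$ otherwise. The contribution of $\mathcal G$ to the sum in (10) is then at most

$$O\Big(\frac{C_uNM\bar L\lambda}{C_l^2\epsilon}\Big)+\epsilon T .$$

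The term $\epsilon T$ can be omitted when $\epsilon=\underline\Delta^\alpha$. This choice and the choice that balances the two terms give the minimum in the theorem.

On $\mathcal G$, the rounds counted by $U$ are of three kinds.

1. *Working rounds of quiet phases with infeasible $a_s$.* Apply Lemma 4 with $\beta=\sqrt{2\lambda}$ and $\epsilon=\gamma$, taking $y_s=\gamma$ in accurate phases with infeasible $a_s$ and $y_s=0$ otherwise. The expected number of these rounds is at most $140\lambda NM\bar L/\gamma^2$.

2. *Clearing rounds of phases.* Each quiet phase at least doubles some $n_p$, and $J\le1+\log_2T$. So there are $O(NM\ln T)$ phases and $O(C_uNM\ln T)$ such rounds.

3. *Calibrations and working rounds of alarmed phases.* The first calibration takes at most $2N\nu_0=O(NMC_u)$ rounds. If $J\ge1$, the remaining rounds of this kind number at most $(2N+1)\sum_{k=1}^J\nu_k\le6N\nu_J$. In the last alarmed phase, $a_s$ is infeasible and every $n_p\ge\nu_{J-1}$. By (9), $\nu_{J-1}\le2\bar L^2\lambda/\gamma^2$. By (8), $\tau_{(J)}\le\max\{D^5,B^2/\gamma^2\}$. Since $D^5\le\nu_{J-1}$, (3) gives $\nu_J=O(\bar L^2\lambda/\gamma^2)$.

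When $\gamma=\infty$, there are no rounds of the first kind and no alarms on $\mathcal G$. In all cases, using $M\le\bar L$,

$$\mathbb EU=O\big(C_uNM\ln T+N\bar L^2\ln T/\gamma^2\big).$$

Substituting into (10) proves the regret bound. Overload occurs only in rounds counted by $U$. Hence $V_T\le\bar L\,\mathbb EU$, which is $O(\ln T)$ on a fixed instance. ∎

*Proof of Corollary 1.* For large $T_0$, Assumption 1 holds. On unconstrained instances, Theorem 3 gives regret $O(\sqrt{N^3T\ln T})=O(T^{5/7}\sqrt{\ln T})$, which is at most $T^{3/4}$. So Algorithm 1 belongs to the class, and Theorem 1 gives the upper bound.

Every algorithm in the class satisfies the hypothesis of Theorem 2 with $\kappa=\frac18\ln T$. Since $\Phi(M,\frac18\ln T)=\Theta(\Phi(M,\ln T))$, the lower bound follows. ∎

## Appendix E: Proof for Proposition 2

In instance $0$, every task has reward $1$ and Bernoulli$(\frac12+\gamma)$ consumption. Instance $j$ differs only in that task $j$ has mean consumption $\frac12$. All these instances have violation gap $\gamma$. Let $n_j$ count the rounds in which task $j$ runs.

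In instance $0$, running $k$ tasks causes overload at least $k\gamma$. Hence $V_T\ge\gamma\sum_j\mathbb E_0n_j$. If $V_T<N/(16\gamma)$, then some $j$ has

$$\mathbb E_0n_j<\frac1{16\gamma^2}\le\frac T8 .$$

The divergence between the histories under instances $0$ and $j$ is at most $4\gamma^2\,\mathbb E_0n_j\le1/4$. Pinsker's inequality gives $\mathbb E_jn_j\le T/8+T/\sqrt8<T/2$.

In instance $j$, only task $j$ can earn credited reward, and $OPT=T$. The regret there exceeds $T/2$, which contradicts the hypothesis. ∎
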